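# Road Access Rules for Heterogeneous Traffic Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish routing can be arbitrarily inefficient when human-driven and autonomous vehicles congest roads at different rates. The optimal tolling scheme of Lazar, Coogan and Pedarsani for parallel roads has two parts. Prohibitive tolls ban each vehicle type from the roads it does not use in an optimal routing, and finite prices apply equally to all types. Such prices alone can be arbitrarily inefficient. We ask how much the bans achieve alone.

On every network with affine latencies and any number of types, the bans yield a unique equilibrium. Its cost is at most $4k/(2k+1)<2$ times the optimum, where $k$ is the degree of asymmetry between types. This factor is exact, and we also find the exact factor when any fraction of the prices is kept. If only human drivers are restricted and autonomous vehicles never congest more than they do, the exact factor is $2+\sqrt2$. For two types on parallel roads, the best choice of bans has exact factor $3/2$. For latencies of any degree above one, no choice of bans guarantees a constant factor on general networks.

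## I. INTRODUCTION

An autonomous vehicle may need much less road space than a human-driven one, and the saving differs from road to road. Travelers who minimize their own delay ignore this, so each kind of vehicle may end up on the roads that suit it least. With one vehicle type and affine latencies, selfish routing costs at most $4/3$ times the optimum [1]. With two types there is no constant bound [2].

Lazar, Coogan and Pedarsani [3] removed this inefficiency on parallel roads. Given an optimal routing $f^*$, they charge each type a prohibitive toll on the roads it does not use in $f^*$. On any other road $i$ they charge $\mu-\ell_i(f^*)$, where $\mu$ is a constant and $\ell_i$ is the latency. The second charge does not depend on the type. Their scheme is therefore a list of bans together with undifferentiated prices. They also proved that undifferentiated prices alone can lose a factor linear in the asymmetry $k$.

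We ask what happens if the bans are kept and the prices are reduced or removed. Bans require no payments, and lanes reserved for a class of vehicles are already common. But a ban cannot control how a type divides itself among its open roads, and types still meet on shared roads, where the asymmetry may be arbitrarily large. We show that the loss is nevertheless bounded by a small constant.

Our contributions are as follows:

- We extend the scheme of [3] to all networks and any number of types. With its prices scaled by $\gamma\in[0,1]$, the equilibrium is unique and the worst-case ratio to the optimum is exactly
$$\frac{k(2-\gamma)^2}{(k+1)(2-\gamma)-1}.$$
This equals $1$ at full prices and $4k/(2k+1)$ with no prices.
- We show that applying the bans to human drivers only has exact ratio $2+\sqrt2$, when autonomous vehicles are the less congesting type.
- We show that in the setting of [3] the best bans have exact ratio $3/2$.
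- We show that for latencies of degree $\sigma>1$ the bans of [3] have ratio $\Theta(k^{\sigma-1})$, and that no bans have a ratio independent of $k$.

**Previous Work.** Without intervention, the Price of Anarchy in mixed autonomy is of order $k^\sigma$ [2]. Perakis [4] bounds it for asymmetric costs with positive semidefinite Jacobian, a condition that fails here. Mehr and Horowitz [5] give optimal differentiated tolls when the asymmetry is the same on all roads.

The closest works are two sequels to [3] by Lazar and Pedarsani. The first [6] extends the scheme to many types on parallel roads. The second [7] shows that on general affine networks, fixed differentiated marginal cost tolls make every equilibrium optimal. It also shows that on parallel roads an arbitrarily small differentiation suffices if the full prices are kept. For undifferentiated tolls it proves the guarantee $4k^2/(3k+1)$, which grows linearly in $k$. At $k=3$ this is $3.6$, whereas bans without any prices guarantee $12/7$.

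Closing roads to all users is the network design problem studied by Roughgarden [8]. Acemoglu *et al.* [9] study types that have different sets of available roads but congest them identically. The placement of autonomous vehicle lanes has been treated computationally, for example in [10]. Kolarich and Mehr [11] give guarantees, depending on the asymmetry, when a planner directly routes the autonomous vehicles. We know of no published guarantee for type-specific bans that is independent of the asymmetry.

Our upper bounds use the variational inequality method of Correa, Schulz and Stier-Moses [12]. In [7], tolls cancel the cross term that this method produces. Here bans control that term through the first-order conditions of the optimum.

## II. MODEL

We consider a directed network with roads $i\in[n]$ and nonatomic vehicle types $j\in[m]$. Each type has one destination and fixed positive demands at one or more origins. Vehicles with different destinations count as different types (see Remark 3). A *routing* $f=(f_i^j)$ is a nonnegative flow of each type that meets these demands. The setting of [3] has parallel roads and two types, h and a, with demands $\bar f^{\rm h}$ and $\bar f^{\rm a}$.

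Road $i$ has total flow $x_i(f)=\sum_j f_i^j$. Except in Theorem 5, its latency is
$$\ell_i(f)=t_i+\sum_j a_i^jf_i^j,\qquad t_i\ge0,\quad a_i^j\ge0. \tag{1}$$
We call the $a_i^j$ *slopes*. The network has *asymmetry at most* $k\ge1$ if $a_i^j\le k\,a_i^{j'}$ for all $i,j,j'$.

The cost of routing $g$ at the latencies of routing $f$ is
$$B(g,f)=\sum_i x_i(g)\,\ell_i(f).$$
The *social cost* is $C(f)=B(f,f)$, and $C^*$ is its minimum. The part borne by type $j$ is $C^j(f)=\sum_i f_i^j\ell_i(f)$. Tolls do not count toward the social cost.

**Access rules.** An *access rule* $S$ specifies the roads open to each type. A routing *obeys* $S$ if each type uses only its open roads, and we consider only rules that some routing obeys.

An optimal routing $f^*$ is *minimal* if the set $\{(i,j):f_i^{*j}>0\}$ is inclusion-minimal among optimal routings. Throughout, $f^*$ is a minimal optimal routing, and we write $x_i^*=x_i(f^*)$ and $\ell_i^*=\ell_i(f^*)$. The *support rule* $S^*$ opens road $i$ to type $j$ exactly when $f_i^{*j}>0$. These are the bans of [3].

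**Equilibria.** Let every user of road $i$ pay a toll $\tau_i$, which is zero unless stated otherwise. In a Wardrop Equilibrium, each user takes a cheapest open route. We use the variational form [13]: a routing $f$ obeying $S$ is an *equilibrium* if
$$\sum_i (f_i^j-g_i^j)\,(\ell_i(f)+\tau_i)\le0 \tag{2}$$
for every type $j$ and every routing $g$ obeying $S$. Without tolls, summing over types gives $C(f)\le B(g,f)$.

## III. EFFICIENCY AND ACCESS RULES

We first describe the game that remains under the support rule and compute its exact inefficiency. We then consider restricting only human drivers, choosing better bans, and allowing nonlinear latencies.

**Structure of the optimal routing.** For routings $f$ and $g$, let
$$Q(f-g)=\sum_i\big(x_i(f)-x_i(g)\big)\big(\ell_i(f)-\ell_i(g)\big).$$
This is a quadratic form in $f-g$. In mixed autonomy it is generally indefinite, and equilibria can have very different costs. The support rule removes every direction in which it fails to be positive.

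**Theorem 1.** *In any network with latencies (1):*

*(a) Every routing $f$ obeying $S^*$ satisfies*
$$B(f^*,f)+B(f,f^*)=2C^*. \tag{3}$$

*(b) Distinct routings $f,g$ obeying $S^*$ satisfy $Q(f-g)>0$.*

*(c) Under $S^*$, or any access rule obtained from it by further bans, there is exactly one equilibrium for any fixed tolls.*

*Proof.* Let $f,g$ obey $S^*$ and put $d=f-g$. The vector $d$ has zero net demand and vanishes wherever $f^*$ does. Hence $f^*+sd$ is a routing for all small $s$ of either sign. By optimality, the derivative of $C$ at $f^*$ in direction $d$ is zero. For $g=f^*$ this derivative is $B(f^*,f)+B(f,f^*)-2C^*$, which proves (a).

It follows that $C(f^*+sd)=C^*+s^2Q(d)$, so $Q(d)\ge0$. Suppose $Q(d)=0$ and $d\ne0$. After changing sign if necessary, $d$ has a negative entry. Increase $s$ until a positive entry of $f^*+sd$ first reaches zero. The result is an optimal routing with smaller support, contradicting minimality. This proves (b).

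The roads open to a type contain no directed cycle, since canceling it in $f^*$ would shrink the support without raising the cost. So the routings obeying a rule in (c) form a nonempty compact convex set. A continuous variational inequality on such a set has a solution [14]. If $f$ and $g$ are both equilibria, adding their inequalities (2) over all types cancels the tolls and gives $Q(f-g)\le0$. By (b), $f=g$. ∎

On parallel roads, two types that share two roads can be exchanged without changing any total flow, which gives $Q=0$. So by (b), two types share at most one road in $f^*$. This is the separation property of [3], [6], and (b) extends it to general networks.

**Scaling down the prices.** Fix $\gamma\in[0,1]$ and any function $\pi$ on the nodes. For a road $i$ from $u$ to $v$, let
$$\tau_i=\gamma\,\big(\pi(v)-\pi(u)-\ell_i^*\big). \tag{4}$$
By flow conservation, $\pi$ cancels in (2). On an acyclic network it can be chosen to make all tolls nonnegative, while on other networks some may be subsidies. On parallel roads, $S^*$ with $\gamma=1$ is the scheme of [3]. With $\gamma=0$ no money changes hands.

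**Theorem 2.** *Consider a network with latencies (1) and asymmetry at most $k$, and let $\eta=2-\gamma$. The unique equilibrium $f$ under $S^*$ and the tolls (4) satisfies*
$$C(f)\le\frac{k\eta^2}{(k+1)\eta-1}\,C^*\le(2-\gamma)\,C^*. \tag{5}$$
*For $\gamma=1$ we have $f=f^*$. For every $k\ge1$ and $\gamma\in[0,1]$, the first factor cannot be lowered, even on acyclic networks.*

*Proof.* For $\gamma=1$, the routing $f^*$ satisfies (2) with equality, so it is the unique equilibrium. Assume from now on that $\gamma<1$, so $1<\eta\le2$.

*Upper bound.* Let $X=B(f^*,f)$ and $Y=B(f,f^*)$. Summing (2) with $g=f^*$ gives $C(f)-X\le\gamma(Y-C^*)$. By (3), $Y-C^*=C^*-X$, so
$$C(f)-C^*\le(\eta-1)(X-C^*). \tag{6}$$

Put $q=k-2/\eta$ and $\nu=1/(k\eta^2)$. On a fixed road, write $x,\ell$ for the flow and latency in $f$. We claim that
$$x^*\ell\le x^*\ell^*+q\,x\ell^*+\nu\,x\ell. \tag{7}$$
Write $\ell=t+bx$ and $\ell^*=t+b^*x^*$, where $b$ and $b^*$ are flow-weighted averages of the road's slopes. If a flow is zero, use any of the slopes. Then $b^*/k\le b\le kb^*$. The right side of (7) minus the left side is
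$$(q+\nu)\,tx+\big[b^*x^{*2}+(qb^*-b)\,xx^*+\nu bx^2\big].$$
The first term is nonnegative because $q+\nu=(k\eta-1)^2/(k\eta^2)$. The bracket is affine in $b$. At $b=kb^*$ it equals $b^*(x^*-x/\eta)^2$. At $b=b^*/k$ it equals
$$b^*\Big[\Big(x^*-\frac{x}{k\eta}\Big)^2+\Big(1-\frac1k\Big)\Big(k+1-\frac2\eta\Big)xx^*\Big].$$
Both values are nonnegative, which proves (7).

Sum (7) over roads and substitute $Y=2C^*-X$. This gives
$$(1+q)(X-C^*)\le qC^*+\nu C(f).$$
Since $1+q>0$, we may combine this with (6) to get
$$\big(1+q-(\eta-1)\nu\big)\,C(f)\le(1+q\eta)\,C^*.$$
The left coefficient equals $(k\eta-1)((k+1)\eta-1)/(k\eta^2)$, and the right one equals $k\eta-1>0$. This proves the first inequality in (5). The second follows from $\eta\ge1$.

*Lower bound.* Take types $1,\dots,N+1$, where type $j$ has demand $\eta^j$ and its own origin and destination. Take node-disjoint roads $e_0,\dots,e_N$ with zero free-flow latency. On $e_j$, type $j+1$ has slope $k\eta^{-2j}$ and all other types have slope $\eta^{-2j}$. Add connecting roads of constant latency so that type $j$ has exactly these routes:

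- a first route through $e_{j-1}$, with no further latency;
- if $j\le N$, a second route through $e_j$, with further latency $c_j\eta^{-j}$.

The constants $c_j$ are chosen below. Let $y_j$ be the fraction of type $j$ on its second route, and set $y_0=y_{N+1}=0$. Road $e_j$ has latency $\eta^{-j}u_j$ and flow $\eta^jv_j$, where
$$u_j=y_j+k\eta(1-y_{j+1}),\qquad v_j=y_j+\eta(1-y_{j+1}).$$
Thus $C=\sum_{j=0}^Nu_jv_j+\sum_{j=1}^Nc_jy_j$. This is strictly convex in $y$, since its quadratic part is
$$(1+k\eta^2)\sum_jy_j^2-(k+1)\eta\sum_jy_jy_{j+1}\ge(\eta-1)(k\eta-1)\sum_jy_j^2.$$

For small $\epsilon,\delta>0$, let $y_j^*=\min\{1-\epsilon,\ \delta j,\ \delta(N+1-j)\}$, with corresponding values $u_j^*,v_j^*$. Set
$$c_j=\eta u_{j-1}^*-u_j^*+k\eta v_{j-1}^*-v_j^*.$$
Then the gradient of $C$ vanishes at $y^*$, so $y^*$ is the unique optimum. It uses every route, so $S^*$ leaves every route open.

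The second route of type $j$ is slower than the first by $\eta^{-j}\Delta_j(y)$, where $\Delta_j=u_j+c_j-\eta u_{j-1}$. Hence $y=0$ is the equilibrium if
$$s_j:=\Delta_j(0)-\gamma\Delta_j(y^*)\ge0\qquad\text{for }1\le j\le N.$$
We must check this and $c_j\ge0$. Both $c_j$ and $s_j$ are affine functions of $(y_{j-1}^*,y_j^*,y_{j+1}^*)$, with coefficients independent of $j$ and $N$. If all three arguments equal $p\in[0,1-\epsilon]$, then $u^*=k\eta-(k\eta-1)p\ge1$ and $v^*=\eta-(\eta-1)p\ge1$, and
$$c_j=(\eta-1)u^*+(k\eta-1)v^*,\qquad s_j=\eta(\eta-1)(k\eta-1)(1-p).$$
Both are positive and bounded away from zero. Consecutive entries of $y^*$ differ by at most $\delta$. So for $\delta$ small enough, independently of $N$, all $c_j$ and $s_j$ are positive.

The equilibrium costs $(N+1)k\eta^2$. As $N\to\infty$, $C^*/N$ tends to the value of $u^*v^*+c_jp$ at $p=1-\epsilon$. As $\epsilon\to0$, this value tends to $(k+1)\eta-1$. ∎

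**Remark 1.** The bound (5) uses optimality only through (3), which holds at every local minimizer of $C$. A planner who has found only a local minimizer gets the same guarantee, relative to its cost, for every equilibrium.

**Remark 2.** Suppose each latency is an affine function, with nonnegative coefficients, of the flows on *all* roads, as at merges and intersections. The proofs of Theorem 1 and (6) are unchanged. Since $Y\ge0$ gives $X\le2C^*$, bans alone still yield a unique equilibrium of cost at most $2C^*$.

In this wider model no access rule has a better guarantee. Take unit demand of one type on $n$ parallel roads with $\ell_i=i\epsilon+f_1+\dots+f_i$. Under any rule, the lowest-numbered open road is strictly fastest, so it carries everyone and the cost exceeds $1$. The even split costs $(n+1)(1/n+\epsilon)/2$, which can be made arbitrarily close to $1/2$.

**Remark 3.** With several destinations, bans must be allowed to depend on the destination, as local-access signs do. Take the two-road example of [3], with latencies $kf^{\rm h}+f^{\rm a}$ and $f^{\rm h}+kf^{\rm a}$ and unit demands. Cut each road into two equal halves, and add demand $\epsilon$ of each kind of vehicle between the ends of each half. No half can now be closed to a whole kind of vehicle. Sending all through traffic along the road where its slope is $k$ remains an equilibrium, and its ratio tends to $k$ as $\epsilon\to0$.

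**Restricting only human drivers.** A planner may be willing to reserve roads for autonomous vehicles but not to exclude them anywhere. Divide the types into human-driven and autonomous ones. Let $S^{\rm h}$ agree with $S^*$ for the human-driven types and open every road to the autonomous types.

**Theorem 3.** *Suppose that on each road $i$ the autonomous types have a common slope $\beta_i$, and all other slopes are at least $\beta_i$. Then every equilibrium $f$ under $S^{\rm h}$, without tolls, satisfies $C(f)\le(2+\sqrt2)\,C^*$. The constant cannot be lowered, even on two parallel roads.*

Without bans, the ratio is unbounded under the same hypothesis [2].

*Proof.* Let $y_i$ and $y_i^*$ be the total autonomous flows on road $i$ in $f$ and $f^*$. Write $\ell_i(f)=r_i+\beta_iy_i$, so $r_i\ge0$. The hypothesis gives $\ell_i^*\ge\beta_ix_i^*$.

Let $g$ route the human-driven types as in $f$ and the autonomous types as in $f^*$. Then $g$ obeys $S^*$ and $\ell_i(g)=r_i+\beta_iy_i^*$. Also $B(g,f^*)\ge\sum_iy_i^*\ell_i^*\ge Z$, where $Z=\sum_i\beta_ix_i^*y_i^*$. Applying (3) to $g$ gives
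$$\sum_ix_i^*r_i\le2C^*-2Z. \tag{8}$$

Let $\delta=1/\sqrt8$. Add the inequalities (2) comparing $f$ with $f^*$, with weight $1$ for human-driven types and $1+\delta$ for autonomous types. This gives
$$
\begin{aligned}
C(f)&\le\sum_i(x_i^*+\delta y_i^*-\delta y_i)(r_i+\beta_iy_i)\\
&\le(1+\delta)\sum_ix_i^*r_i+\frac1{4\delta}\sum_i\beta_i(x_i^*+\delta y_i^*)^2.
\end{aligned}
$$
The second line uses $y_i^*\le x_i^*$ and $(z-\delta y)y\le z^2/(4\delta)$. The last sum is at most $C^*+(2\delta+\delta^2)Z$. With (8),
$$C(f)\le\Big(2+2\delta+\frac1{4\delta}\Big)C^*-\Big(2+2\delta-\frac{2+\delta}4\Big)Z\le(2+\sqrt2)\,C^*.$$

For tightness, fix $1<\alpha<\sqrt2$. Take demands $\bar f^{\rm h}=1$ and $\bar f^{\rm a}=\alpha$, and latencies
$$\ell_1=f_1^{\rm h}+f_1^{\rm a},\qquad\ell_2=\alpha f_2^{\rm h}+\epsilon f_2^{\rm a}.$$
A routing with no human drivers on road 2 costs at least $1$. Putting all autonomous flow and $s$ units of human-driven flow on road 2 costs $(1-s)^2+\alpha(\alpha+s)(s+\epsilon)$. Since $\alpha^2<2$, this is below $1$ if we choose $s$ small and then $\epsilon$ small. So $C^*<1$, and $S^{\rm h}$ opens road 2 to human drivers.

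Now put all human drivers on road 2 and all autonomous vehicles on road 1. Both latencies equal $\alpha$, so this is an equilibrium. Its cost $\alpha(1+\alpha)$ tends to $2+\sqrt2$ as $\alpha\to\sqrt2$. ∎

**The best bans on parallel roads.** The tight example in Theorem 2 has many types, but the support rule approaches the factor $2$ already in the setting of [3]. Take unit demands, $k>1$, $\ell_1=kf_1^{\rm h}+f_1^{\rm a}$ and $\ell_2=k+1+\epsilon$. The optimum puts all autonomous flow and $\epsilon/(2k)$ units of human-driven flow on road 1. Under $S^*$ everyone takes road 1, and the ratio tends to $2(k+1)/(k+2)$ as $\epsilon\to0$.

Here it is better to ban human drivers from the mixed road. The next theorem shows that this one alternative suffices to reach the best possible guarantee.

**Theorem 4.** *Consider two types on parallel roads, with positive slopes and no tolls. At least one of the following rules has a unique equilibrium of cost at most $\frac32C^*$:*

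1. *the support rule $S^*$;*
2. *the rule $S'$ obtained from $S^*$ by closing the mixed road of $f^*$ to the type with the larger slope there.*

*No choice of access rules guarantees a smaller constant. This holds even on three roads where autonomous vehicles never have the larger slope.*

*Proof.* Uniqueness follows from Theorem 1(c). Let $f$ be the equilibrium under $S^*$, and write $x_i,\ell_i$ for its flows and latencies.

*Easy cases.* Call road $i$ *good* if $\ell_i-\ell_i^*\le b(x_i-x_i^*)$ for some $b\ge0$ with $bx_i\le\ell_i$. On a good road,
$$x_i^*(\ell_i-\ell_i^*)\le bx_i^2/4\le x_i\ell_i/4.$$
If all roads are good, then as in [12], $C(f)\le B(f^*,f)\le C^*+C(f)/4$, so $C(f)\le\frac43C^*$.

A road open to at most one type is good. By Theorem 1(b), at most one road is open to both, and we may assume that one is. Label it $0$. Write $\alpha_i,\beta_i$ for the slopes of types h and a, and $h_i,y_i$ for their flows in $f$. Exchange the names of the types if necessary so that $\alpha_0\ge\beta_0$.

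If $h_0\le h_0^*$, road 0 is good with $b=\beta_0$. Otherwise put $\lambda=h_0^*/h_0\in(0,1)$. If $y_0^*\le\lambda y_0$, the share of type h on road 0 is at least as large in $f^*$ as in $f$. Road 0 is then good with $b=(\alpha_0h_0+\beta_0y_0)/x_0$. This leaves the case
$$h_0^*=\lambda h_0,\qquad y_0^*>\lambda y_0,\qquad0<\lambda<1. \tag{9}$$

Since $h_0^*<\bar f^{\rm h}$, type h uses another road in $f^*$, so $S'$ is an access rule. Let $f'$ be its equilibrium. Put
$$\phi=\lambda-\lambda^2/4,\qquad\omega=\min\{\phi,2/3\},\qquad\omega'=2/3-\omega.$$
We show for both types $j$ that
$$C^j(f^*)\ge\omega\,C^j(f)+\omega'\,C^j(f'). \tag{10}$$
Adding the two inequalities gives $C^*\ge\frac23\min\{C(f),C(f')\}$, as required.

*Type a.* Let $y_i'$ be its flows in $f'$, and put $u_i=\lambda y_i+(1-\lambda)y_i'$. By (9), every road open to type a satisfies
$$\lambda\ell_i(f)+(1-\lambda)\ell_i(f')=\ell_i^*+\beta_i(u_i-y_i^*).$$
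Multiply by $y_i^*$, sum over these roads, and apply (2) to $f$ and $f'$. Since $y_i^*(u_i-y_i^*)\le u_i^2/4$,
$$\lambda C^{\rm a}(f)+(1-\lambda)C^{\rm a}(f')\le C^{\rm a}(f^*)+\tfrac14\sum_i\beta_iu_i^2.$$

We have $\sum_i\beta_iy_i^2\le C^{\rm a}(f)$. Each $\beta_iy_i'$ is at most the common latency $C^{\rm a}(f')/\bar f^{\rm a}$ of type a in $f'$. So $\sum_i\beta_iy_iy_i'$ and $\sum_i\beta_iy_i'^2$ are both at most $C^{\rm a}(f')$. Therefore $\sum_i\beta_iu_i^2\le\lambda^2C^{\rm a}(f)+(1-\lambda^2)C^{\rm a}(f')$, and
$$C^{\rm a}(f^*)\ge\phi\,C^{\rm a}(f)+\big(\tfrac34-\phi\big)C^{\rm a}(f').$$
Since $\phi\le3/4$, this implies (10) for type a.

*Type h.* Let $L=\ell_0(f)$ be its latency in $f$, and let $L+\Delta$ be its latency in $f'$. Let $R$ be its set of open roads other than road 0, and put $D=\bar f^{\rm h}-h_0$. Inequality (10) becomes
$$C^{\rm h}(f^*)\ge(D+h_0)\big(\tfrac23L+\omega'\Delta\big). \tag{11}$$

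The flow that $R$ carries at common latency $s$ is $\Phi(s)=\sum_{i\in R}(s-t_i)_+/\alpha_i$. This function is convex and nondecreasing, with
$$\Phi(0)=0,\qquad\Phi(L)=D,\qquad\Phi(L+\Delta)=D+h_0.$$
Hence $\Delta>0$, and convexity gives $h_0L\ge D\Delta$.

For $z,M\ge0$ we have $z(t_i+\alpha_iz)\ge Mz-(M-t_i)_+^2/(4\alpha_i)$. In $f^*$ the roads of $R$ carry $D+(1-\lambda)h_0$, so their cost is at least
$$M\big(D+(1-\lambda)h_0\big)-\tfrac12\int_0^M\Phi(s)\,ds.$$
Take $M=L+\theta\Delta$ with $\theta\in[0,1]$. Bounding $\Phi$ by its two chords shows that the integral is at most $DL/2+\Delta(\theta D+\theta^2h_0/2)$. By (9), $\ell_0^*\ge\lambda L$, so type h incurs at least $\lambda^2h_0L$ on road 0. Altogether,
$$C^{\rm h}(f^*)\ge L\Big[\tfrac34D+(1-\lambda+\lambda^2)h_0\Big]+\Delta\Big[\tfrac\theta2D+\Big(\theta(1-\lambda)-\tfrac{\theta^2}4\Big)h_0\Big]. \tag{12}$$

If $\lambda\ge1/2$, take $\theta=2(1-\lambda)$. The first bracket is at least $\frac34(D+h_0)$, and the second is at least $(1-\lambda)^2(D+h_0)$. The identity
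$$(1-\lambda)^2+\phi-\tfrac23=\tfrac34\big(\lambda-\tfrac23\big)^2$$
shows that $(1-\lambda)^2\ge\omega'$, which gives (11).

If $\lambda<1/2$, take $\theta=1$. Now $\omega'=\frac23-\lambda+\lambda^2/4$. Since $\frac13-\lambda+\lambda^2>0$ and $h_0L\ge D\Delta$, the right side of (12) is at least
$$\tfrac23L(D+h_0)+\Delta\Big[\big(\tfrac56-\lambda+\lambda^2\big)D+\big(\tfrac34-\lambda\big)h_0\Big].$$
Both coefficients in the bracket are at least $\omega'$, which again gives (11).

*Lower bound.* For $0<\epsilon<1$, take demands $\bar f^{\rm h}=\epsilon$ and $\bar f^{\rm a}=1$, and latencies
$$\ell_1=\epsilon^{-3}f_1^{\rm h}+f_1^{\rm a},\qquad\ell_2=\epsilon^{-1}f_2^{\rm h}+\epsilon f_2^{\rm a},\qquad\ell_3=\epsilon^{-2}(f_3^{\rm h}+f_3^{\rm a}).$$
Put two thirds of each type on road 2, the remaining autonomous flow on road 1, and the remaining human-driven flow on road 3. This costs $\frac29+\frac49(1+\epsilon)^2$, which tends to $2/3$.

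Consider any equilibrium under any rule. Let $L^{\rm h},L^{\rm a}$ be the latencies of the two types, so the cost is $\epsilon L^{\rm h}+L^{\rm a}$. The flow of type $j$ on road $i$ is at most $L^j/a_i^j$.

- If no human drivers use road 2, then $\epsilon\le L^{\rm h}(\epsilon^3+\epsilon^2)$.
- If no autonomous vehicles use road 2, then $1\le L^{\rm a}(1+\epsilon^2)$.
- If both types use road 2, then $L^{\rm h}=L^{\rm a}$ and $\epsilon\le L^{\rm a}(\epsilon^3+\epsilon+\epsilon^2)$.

In each case the cost is at least $1/(1+\epsilon+\epsilon^2)$, which tends to $1$. ∎

**Nonlinear latencies.** Finally, fix $\sigma>1$ and let
$$\ell_i(f)=t_i+w_i(f)^\sigma,\qquad w_i(f)=\sum_ja_i^jf_i^j. \tag{13}$$
This includes the Bureau of Public Roads latencies of degree $\sigma$ in [3]. Asymmetry is defined from the $a_i^j$ as before. Bans now improve the order $k^\sigma$ of the Price of Anarchy by a factor of $k$, but they cannot remove the dependence on $k$.

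**Theorem 5.** *Consider latencies (13) with asymmetry at most $k$ and no tolls.*

*(a) Every equilibrium under $S^*$ costs at most $6(2k)^{\sigma-1}C^*$. On some two-type network, one costs at least $k^\sigma C^*/(\sigma k+3)$.*

*(b) For every $K$ there is a two-type network, with $k$ depending on $K$, on which every equilibrium under every access rule costs more than $KC^*$.*

*Proof.* (a) Let $f$ be an equilibrium, with values $x_i,w_i,\ell_i$. As in Theorem 1, the derivative of $C$ at $f^*$ toward $f$ is zero:
$$\sum_i(x_i-x_i^*)\ell_i^*+\sigma\sum_ix_i^*(w_i^*)^{\sigma-1}(w_i-w_i^*)=0.$$
Hence $\sum_ix_i^*(w_i^*)^{\sigma-1}w_i\le(1+1/\sigma)C^*\le2C^*$.

In the inequality $C(f)\le\sum_ix_i^*\ell_i$, the roads with $x_i>2x_i^*$ contribute at most $C(f)/2$. On the other roads $w_i\le2kw_i^*$, so they contribute at most $C^*+2(2k)^{\sigma-1}C^*$. This proves the upper bound.

For the lower bound, give the two types unit demands and their own origins and destinations. Each chooses between two roads with latencies $(kf_1^{\rm h}+f_1^{\rm a})^\sigma$ and $(f_2^{\rm h}+kf_2^{\rm a})^\sigma$. Human drivers reach road 2, and autonomous vehicles reach road 1, by connectors of constant latency $c=\sigma k+2$. All other connectors have latency zero.

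If road 1 has no human drivers, moving some onto it changes the cost at rate at most $1+\sigma k-c<0$. So $S^*$ opens the route through road 1 to human drivers. By symmetry, it opens the route through road 2 to autonomous vehicles. Putting each type wholly on that route is an equilibrium of cost $2k^\sigma$, while the opposite routing costs $2+2c$.

(b) Fix $N$, and let $M=N(N+1)^\sigma+1$ and $k=NM$. Form a corridor of roads $e_1,\dots,e_N$, each with latency $(kf^{\rm h}+f^{\rm a})^\sigma$, joining the head of $e_i$ to the tail of $e_{i+1}$ by a connector of latency zero. One unit of autonomous flow must traverse the whole corridor.

Human drivers have demand $1/M$ and their own origin and destination. For each $i$, an entrance ramp of latency $iM$ leads from their origin to the tail of $e_i$. An exit ramp of latency zero leads from the head of $e_i$ to their destination.

The latency of the whole corridor is always below $M$. So under any rule, all human drivers take the lowest-numbered entrance that begins an open route. They all cross the same $e_i$, whose latency is then $(N+1)^\sigma$, and the social cost is at least this large.

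If instead they split evenly among the entrances and each crosses one corridor road, the cost is at most $N2^\sigma+N+1$. The ratio is at least $(N+1)^{\sigma-1}/(2^\sigma+1)$, which is unbounded in $N$. ∎

*Example.* We revisit the three-road network of [3], which has demands $\bar f^{\rm h}=2.625$ and $\bar f^{\rm a}=2.5$ and latencies
$$\ell_1=4f_1^{\rm h}+f_1^{\rm a}+0.5,\qquad\ell_2=2f_2^{\rm h}+f_2^{\rm a}+1,\qquad\ell_3=f_3^{\rm h}+3f_3^{\rm a}+0.5.$$
The support rule closes road 1 to human drivers and road 3 to autonomous vehicles. Table I compares the resulting equilibrium with the worst untolled equilibrium and the optimum. The flows of these last two are from [3], with latencies recomputed. The two bans recover more than 98% of the saving of the full tolling scheme.

**TABLE I.** Human-driven flow, autonomous flow and latency in the example network

| Road | Worst equilibrium | Bans only | Optimum |
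|---|---|---|---|
| 1 | 1.125, 0, 5 | 0, 2.06, 2.56 | 0, 1.65, 2.15 |
| 2 | 1.5, 1, 5 | 0.56, 0.44, 2.56 | 0.37, 0.85, 2.58 |
| 3 | 0, 1.5, 5 | 2.06, 0, 2.56 | 2.26, 0, 2.76 |
| Social cost | 25.625 | 13.13 | 12.92 |

## IV. CONCLUSION AND FUTURE WORK

We separated the tolling scheme of [3] into bans and prices and measured what each contributes. On every affine network, the bans make the equilibrium unique and bring an unbounded inefficiency down to at most a factor of two. Undifferentiated prices remove the remainder at the exact rate given by Theorem 2. We also found exact constants for bans on human drivers alone and for the best bans with two types on parallel roads, and we showed that no constant holds on general networks for any degree above one.

Several questions remain open.

- For latencies (1) on general networks, or with more than two types, Theorems 2 and 4 place the worst-case ratio of the *best* access rule between $3/2$ and $2$. We have not determined its value.
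- Theorem 3 is exact for the rule $S^{\rm h}$. Other bans on human drivers alone may have a smaller constant.
- For $\sigma>1$, the best access rule has a ratio that is unbounded and $O(k^{\sigma-1})$. Its exact growth in $k$ is unknown.

## REFERENCES

[1] T. Roughgarden and É. Tardos, "How bad is selfish routing?," *Journal of the ACM*, 2002.

[2] D. A. Lazar, S. Coogan, and R. Pedarsani, "Routing for traffic networks with mixed autonomy," *IEEE Transactions on Automatic Control*, 2021. arXiv:1809.01283.

[3] D. A. Lazar, S. Coogan, and R. Pedarsani, "Optimal tolling for heterogeneous traffic networks with mixed autonomy," *IEEE Conference on Decision and Control*, 2019. arXiv:1909.11819.

[4] G. Perakis, "The 'price of anarchy' under nonlinear and asymmetric costs," *Mathematics of Operations Research*, 2007.

[5] N. Mehr and R. Horowitz, "Pricing traffic networks with mixed vehicle autonomy," *American Control Conference*, 2019. arXiv:1904.01226.

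[6] D. A. Lazar and R. Pedarsani, "Optimal tolling for multitype mixed autonomous traffic networks," arXiv:2009.00198, 2020.

[7] D. A. Lazar and R. Pedarsani, "The role of differentiation in tolling of traffic networks with mixed autonomy," arXiv:2103.13553, 2021.

[8] T. Roughgarden, "On the severity of Braess's Paradox: Designing networks for selfish users is hard," *Journal of Computer and System Sciences*, 2006.

[9] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Operations Research*, 2018.

[10] Z. Chen, F. He, L. Zhang, and Y. Yin, "Optimal deployment of autonomous vehicle lanes with endogenous market penetration," *Transportation Research Part C*, 2016.

[11] M. Kolarich and N. Mehr, "Stackelberg routing of autonomous cars in mixed-autonomy traffic networks," arXiv:2204.10457, 2022.

[12] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games and Economic Behavior*, 2008.

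[13] M. J. Smith, "The existence, uniqueness and stability of traffic equilibria," *Transportation Research Part B*, 1979.

[14] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, 1966.
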